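# Rounding Turns Faithful Linear Explanations into Precise Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse linear explanation is judged by its precision, which measures how well the prediction is preserved on the instances that receive the same linear score. It is usually computed by optimizing another measure, its fidelity. The best known bound between the two loses a factor exponential in the sparsity $k$. This paper asks whether the loss persists when the coefficients may be adjusted after fitting. We show that, unless the prediction is an outlier, randomized rounding removes it in polynomial time and within the same sparsity budget. Under the uniform distribution and the standard neighborhood distributions, fidelity error $\gamma$ yields precision error $O(\gamma^{1/3})$, with an extra factor $\log(1/\gamma)$ in one transitional range of $k$. Under general distributions, it yields precision error $O(k^{1/6}\gamma^{1/3})$, up to a logarithmic factor. All these exponents are optimal. By contrast, every feature subset of comparable size may have error $\Omega(1/\sqrt{\log(1/\gamma)})$.

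## 1 INTRODUCTION

A person who receives an explanation for an automated decision needs to know how far it can be relied on. Formal explainability addresses this need by attaching a provable guarantee to each explanation [Marques-Silva and Ignatiev, 2022]. For *probabilistic explanations* [Wäldchen et al., 2021, Izza et al., 2023], the guarantee is conditional: the model $f$ should behave as it does on the instance $\boldsymbol x$ on most inputs to which the explanation applies.

Koriche et al. [2025] carried this idea over to regression. Their explanations are sparse linear functions $\boldsymbol w$, which apply to the inputs having the same score as $\boldsymbol x$. The goal is a small *precision error*:

$$\begin{array}{ll}\text{minimize} & \mathsf P(\boldsymbol w)=\mathbb E_{\boldsymbol z}\big[\,|f(\boldsymbol z)-f(\boldsymbol x)| \;\big|\; \boldsymbol w\cdot\boldsymbol z=\boldsymbol w\cdot\boldsymbol x\,\big]\\ \text{subject to} & \boldsymbol w\cdot\boldsymbol x=f(\boldsymbol x)\ \text{ and }\ \|\boldsymbol w\|_0\le k\end{array}\tag{P1}$$

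Their algorithms minimize a surrogate, the *fidelity error* $\mathsf F(\boldsymbol w)=\mathbb E_{\boldsymbol z}[(\boldsymbol w\cdot\boldsymbol z-f(\boldsymbol z))^2]$, so the approach rests on the link between these two errors. Lemma 1 of that paper asserts that $\mathsf P\le\sqrt{\mathsf F}$, but its proof drops the conditioning, and the inequality fails in general. The extended version [Koriche et al., 2026] replaces it with a valid bound for neighborhood distributions of parameter $\sigma$, which gives

$$\mathsf P(\boldsymbol w)\le(1+e^{-\sigma})^{k/2}\sqrt{\mathsf F(\boldsymbol w)}.\tag{1}$$

For the uniform distribution, the factor is $2^{k/2}$.

Both statements compare the two errors of a single vector. However, fidelity is continuous in $\boldsymbol w$ and precision is not. Two contributions of $0.31$ and $-0.29$ never cancel, whereas $0.30$ and $-0.30$ do, and the cancellation changes the event on which (P1) conditions. This suggests a different question: *if a prediction has a faithful explanation, must it also have a precise one, and how precise?*

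The answer depends on how often the model outputs a value close to $f(\boldsymbol x)$. For this overview, suppose that $f(\boldsymbol x)\neq0$, that $f(\boldsymbol z)$ falls within $t$ of $f(\boldsymbol x)$ with probability $\Omega(t)$ for all $t\le 1$, and that some $k$-sparse explanation has fidelity error at most $\gamma$.

In Section 4, we show that exact cancellations are indispensable. Without them, the best precision error may be as large as $\Omega(1/\sqrt{\log(1/\gamma)})$.

In Section 5, we create cancellations by rounding. For neighborhood distributions and large enough $k$, the rounded explanation has precision error $O(\gamma^{1/3})$, with a constant independent of $k$, $\sigma$ and the dimension. It remains faithful, and it applies to enough inputs for its precision to be checked by sampling.

In Section 6, we allow arbitrary dependencies between features, a setting that (1) does not cover. A second rounding scheme achieves precision error $O(k^{1/6}\gamma^{1/3}\log(k/\gamma))$, provided that the $k$ features are never all flipped at once.

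In Section 7, we prove that both rates are optimal up to logarithmic factors, even among explanations that use a third of all the features.

## 2 RELATED WORK

The closest result is the bound (1) of Koriche et al. [2026]. It is stated there for a squared version of the precision error, called the *relevance error*, and our upper bounds also hold for this stronger measure. For classifiers, Blanc et al. [2021] obtain precise feature subsets from a faithful decision tree. Their guarantee concerns a random instance, whereas ours concerns a given one. Coverage was used as a criterion for rules by Ribeiro et al. [2018].

Randomized rounding goes back to Raghavan and Thompson [1987]. Linear models with discrete coefficients have been obtained by rounding [Chevaleyre et al., 2013] and by integer programming [Ustun and Rudin, 2016], with the aim of gaining simplicity at little cost in accuracy. Here, rounding serves to improve the objective.

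Geometrically, we imitate a thin slab of the hypercube by a mixture of hyperplane sections. Decompositions of halfspaces into hyperplane sections are known in circuit complexity [Hansen and Podolskii, 2010], and exact covers of general sets were studied by Aaronson et al. [2020]. Our hyperplanes must all pass through one prescribed vertex, whose weight in the mixture has to be controlled. The analysis borrows the billiard-ball identity of Bayes [1763] and the Littlewood–Offord inequality of Erdős [1945]. The standard estimates that we use are stated in Appendix A.

**Notation.** We write $[d]=\{1,\dots,d\}$, and $\|\boldsymbol w\|_0$ for the size of the support of $\boldsymbol w$. For a vector $\boldsymbol a$ and a set $T$ of indices, $a(T)=\sum_{i\in T}a_i$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Running times count arithmetic operations, random draws and queries to $f$.

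## 3 PROBLEM FORMULATION

Fix a model $f:\{\pm1\}^d\to[-1,1]$, an instance $\boldsymbol x$, and a distribution $\mathcal D$ over $\{\pm1\}^d$ with $\mathcal D(\boldsymbol x)>0$. We assume throughout that $f(\boldsymbol x)\ne0$, which can be arranged by an arbitrarily small change of this value.

An *explanation* is a vector $\boldsymbol w\in\mathbb R^d$ with $\boldsymbol w\cdot\boldsymbol x=f(\boldsymbol x)$. It is *$k$-sparse* if $\|\boldsymbol w\|_0\le k$, where $k\le d$. A vector $\boldsymbol w$ *covers* $\boldsymbol z$ if $\boldsymbol w\cdot\boldsymbol z=\boldsymbol w\cdot\boldsymbol x$. For $\boldsymbol z\sim\mathcal D$, its *coverage* and *relevance error* are

$$\mathsf C(\boldsymbol w)=\mathbb P[\boldsymbol w\text{ covers }\boldsymbol z],\qquad \mathsf R(\boldsymbol w)=\mathbb E\big[(f(\boldsymbol z)-f(\boldsymbol x))^2\mid \boldsymbol w\text{ covers }\boldsymbol z\big].$$

By Jensen's inequality, $\mathsf P\le\sqrt{\mathsf R}$.

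For $\sigma\ge0$, the *neighborhood distribution* $\mathcal D_\sigma$ gives an input at Hamming distance $j$ from $\boldsymbol x$ a probability proportional to $e^{-\sigma j}$. Equivalently, it flips each feature of $\boldsymbol x$ independently with probability

$$p=1/(1+e^{\sigma})\le 1/2.$$

The uniform distribution is $\mathcal D_0$. Every explanation satisfies $\mathsf C\,\mathsf R\le\mathsf F$, and a $k$-sparse one has $\mathsf C\ge(1-p)^k$ under $\mathcal D_\sigma$. These two facts give (1).

The *prevalence* of the prediction at tolerance $t$ is

$$\mathsf V(t)=\mathbb P\big[\,|f(\boldsymbol z)-f(\boldsymbol x)|\le t\,\big].$$

The prediction is *$\kappa$-regular* if $\mathsf V(t)\ge\kappa t$ for all $t\in(0,1]$. Some assumption on prevalence is necessary. Indeed, let $f$ equal $1$ at $\boldsymbol x$ and $0$ elsewhere, and let $\mathcal D$ be uniform. Setting $w_i=x_i/k$ on $k$ features gives $\mathsf F\le1/k$, yet every $k$-sparse explanation has $\mathsf P\ge1-2^{k-d}$.

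It is convenient to describe inputs by their flipped features. Given a $k$-sparse explanation $\boldsymbol w$, fix a set $S$ of exactly $k$ features containing its support, and define

$$a_i=2w_ix_i,\qquad T=\{i\in S:z_i\ne x_i\},\qquad h=|T|,\qquad \eta=\boldsymbol w\cdot\boldsymbol z-f(\boldsymbol z).$$

Then $a(T)=\boldsymbol w\cdot\boldsymbol x-\boldsymbol w\cdot\boldsymbol z$, so that

$$f(\boldsymbol x)-f(\boldsymbol z)=a(T)+\eta,\qquad \mathbb E[\eta^2]=\mathsf F(\boldsymbol w).\tag{2}$$

We identify the explanations supported in $S$ with the vectors $\boldsymbol a'\in\mathbb R^S$ such that $a'(S)=2f(\boldsymbol x)$. Such a vector covers $\boldsymbol z$ exactly when $a'(T)=0$.

## 4 THE NEED FOR TIES

Call a vector *tie-free* if it covers only the inputs that agree with $\boldsymbol x$ on its support. Its precision error is then that of a plain feature subset. Almost every explanation with a given support is tie-free, since each equation $a(T)=0$ with $T\neq\emptyset$ defines a null set. The next result shows that no polynomial bound in the fidelity error holds for such explanations.

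**Theorem 1.** Let $\gamma>0$ be sufficiently small, let $k\ge96\ln(2/\gamma)$ be odd, and let $d\ge4k$. Under the uniform distribution, there is an $\Omega(1)$-regular prediction with a $k$-sparse explanation $\boldsymbol w$ such that $\mathsf F(\boldsymbol w)\le\gamma$, while every tie-free $\boldsymbol v$ with $\|\boldsymbol v\|_0\le d/2$ satisfies

$$\mathsf P(\boldsymbol v)=\Omega\big(1/\sqrt{\ln(1/\gamma)}\big).$$

If $\boldsymbol v$ also has the same support as $\boldsymbol w$, then $\mathsf P(\boldsymbol v)\ge1/2$.

*Proof.* Let $S=[k]$, $Y=\sum_{i\le k}z_i$ and $s=(8\ln(1/\gamma))^{-1/2}$. Choose $\boldsymbol x$ with $Y=1$, and let $\boldsymbol w\cdot\boldsymbol z=sY/\sqrt k$. Let $\chi\in\{0,1\}$ be the parity of the number of flips outside $S$. Set $f(\boldsymbol z)=-1$ if $h\le k/3$ and $\chi=1$. Otherwise, let $f(\boldsymbol z)$ be $\boldsymbol w\cdot\boldsymbol z$ clipped to $[-1,1]$.

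By Hoeffding's inequality, $\mathbb P[\eta\ne0]\le2e^{-1/(2s^2)}+e^{-k/18}\le3\gamma^4$. Since $\mathbb E[\eta^4]=O(1)$, the Cauchy–Schwarz inequality gives $\mathsf F(\boldsymbol w)=O(\gamma^2)$, which is at most $\gamma$. Moreover, (A4) gives $\mathsf V(t)\ge\frac12\mathbb P[|Y-1|\le t\sqrt k]=\Omega(t)$.

Now condition on agreement with $\boldsymbol x$ on the support of $\boldsymbol v$. Since $d-k>d/2$, the parity $\chi$ remains uniform and independent of $\boldsymbol z_S$. If at most $k/3$ features of $S$ are left free, then $f(\boldsymbol z)=-1$ with probability at least $1/2$, and so $\mathsf P(\boldsymbol v)\ge1/2$. Otherwise, by (A3), the event $|Y-1|\le\sqrt k/8$ has probability at most $(\sqrt k/8+1)\sqrt{3/k}\le1/2$. When this event fails and $\chi=0$, we have $|f(\boldsymbol z)-f(\boldsymbol x)|\ge s/8$. Hence $\mathsf P(\boldsymbol v)\ge s/32$. □

## 5 DEALING WITH NEIGHBORHOOD DISTRIBUTIONS

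In Theorem 1, the errors of $\boldsymbol w$ are hidden in a set of exponentially small mass around the subcube $\boldsymbol z_S=\boldsymbol x_S$. They would be harmless if we could condition on a slab $|a(T)|\le O(t)$, whose mass is much larger. Our plan is to draw a random explanation whose hyperplane covers the typical points of this slab with comparable probabilities. The first lemma extracts a good explanation from such a random one.

**Lemma 1.** Let $\boldsymbol W$ be a random explanation, independent of $\boldsymbol z$, and let $K(\boldsymbol z)=\mathbb P_{\boldsymbol W}[\boldsymbol W\text{ covers }\boldsymbol z]$. Suppose that $q,B>0$ satisfy

$$\mathbb E[K]\ge q\qquad\text{and}\qquad \mathbb E\big[K\cdot(f(\boldsymbol z)-f(\boldsymbol x))^2\big]\le B\,\mathbb E[K].$$

Then, for any $t\in(0,1]$ and $\beta\in(0,1)$, one can find with probability at least $1-\beta$ an outcome $\boldsymbol w'$ of $\boldsymbol W$ such that $\mathsf C(\boldsymbol w')\ge q/16$ and $\mathsf R(\boldsymbol w')\le12B+2t^2$. The number of draws of $\boldsymbol W$ and of labeled samples is polynomial in $1/q$, $1/t$ and $\ln(2/\beta)$.

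*Proof.* Let $\bar q=\mathbb E[K]$. Exchanging expectations gives $\mathbb E[\mathsf C(\boldsymbol W)]=\bar q$ and $\mathbb E[\mathsf C(\boldsymbol W)\mathsf R(\boldsymbol W)]\le B\bar q$. The outcomes with $\mathsf C<q/4$ contribute at most $\bar q/4$ to the first expectation, and so do those with $\mathsf R>4B$. Call the other outcomes *good*. They contribute at least $\bar q/2$, and since $\mathsf C\le1$, their probability is at least $q/2$.

Draw $N=\lceil(2/q)\ln(2/\beta)\rceil$ candidates. With probability at least $1-\beta/2$, one of them is good. By Hoeffding's inequality, $O(q^{-2}t^{-4}\ln(2N/\beta))$ samples estimate $\mathsf C$ and $\mathsf C\,\mathsf R$ within $qt^2/16$ for all candidates, with probability at least $1-\beta/2$. Let $\widehat{\mathsf C}$ be the first estimate, and let $\widehat{\mathsf R}$ be the second divided by the first. Among the candidates with $\widehat{\mathsf C}\ge q/8$, return one that minimizes $\widehat{\mathsf R}$.

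Every good candidate passes this test. Every candidate that passes has $\frac12\widehat{\mathsf C}\le\mathsf C\le\frac32\widehat{\mathsf C}$, and therefore $\mathsf C\ge q/16$, $\mathsf R\le2\widehat{\mathsf R}+t^2$ and $\widehat{\mathsf R}\le\frac32\mathsf R+\frac12t^2$. Comparing the returned candidate with a good one gives the result. □

Rounding $\boldsymbol a$ to a lattice $\delta\mathbb Z^S$ usually breaks the constraint $a(S)=2f(\boldsymbol x)$. We restore it on a set $J$ of features, which are then held at their values in $\boldsymbol x$. Call a step $\delta>0$ *admissible* if $a(S)/\delta\notin\mathbb Z$. As $f(\boldsymbol x)\ne0$, admissible steps are dense.

Given an admissible $\delta$, a vector $\boldsymbol b\in\mathbb Z^S$ and a nonempty set $J\subseteq S$, write

$$a(S)/\delta-b(S)=n+\phi,\qquad n\in\mathbb Z,\quad 0<\phi<1.$$

Split $n$ as a sum of integers $(n_j)_{j\in J}$ with $|n_j-n/|J||<1$. Define $\mathrm{Anchor}(\delta,\boldsymbol b,J)$ as the vector $\boldsymbol a'$ with

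$$a'_i=\delta b_i\quad(i\notin J),\qquad a'_j=\delta\,(b_j+n_j+\phi/|J|)\quad(j\in J).$$

**Lemma 2.** The vector $\mathrm{Anchor}(\delta,\boldsymbol b,J)$ is an explanation. It covers $\boldsymbol z$ if and only if $T\cap J=\emptyset$ and $b(T)=0$.

*Proof.* By construction, $a'(S)=a(S)$. The fractional part of $a'(T)/\delta$ is $\phi|T\cap J|/|J|$, which vanishes only if $T\cap J=\emptyset$. In that case, $a'(T)=\delta b(T)$. □

Algorithm 1 chooses $\boldsymbol b$ by randomized rounding, followed by increments that share a common threshold $\theta$. This coupling spreads $b(T)$ evenly over a whole interval, while keeping each coordinate close to its target.

> **Algorithm 1: Coupled Rounding**
>
> **Input:** explanation $\boldsymbol a\in\mathbb R^S$, admissible step $\delta$, size $m$
>
> 1. Draw $\theta$ and $U_i,U'_i$ ($i\in S$) independently and uniformly in $[0,1]$.
> 2. Set $g_i=\lfloor a_i/\delta-\frac12+U_i\rfloor$ and $b_i=g_i+\mathbb 1[U_i'\le\theta]$.
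> 3. Draw $J$ uniformly among the subsets of $S$ of size $m$.
> 4. **Return** $\mathrm{Anchor}(\delta,\boldsymbol b,J)$.

**Lemma 3.** In Algorithm 1, $|b_i-a_i/\delta|\le3/2$ for all $i\in S$. For every set $T\subseteq S$ of size $h$,

$$\mathbb P[b(T)=0]\le\frac1{h+1}.$$

If $|a(T)|\le\delta h/4$, this probability is also at least $\frac{3}{4(h+1)}$.

*Proof.* The first claim follows from $g_i-a_i/\delta\in[-\frac32,\frac12]$. The rank of $\theta$ among the $h+1$ variables $\theta,(U'_i)_{i\in T}$ is uniform. So, as in Bayes's billiard argument, $b(T)-g(T)$ is uniform on $\{0,\dots,h\}$. It is independent of $\boldsymbol g$, and hence

$$\mathbb P[b(T)=0]=\frac{\mathbb P[-h\le g(T)\le0]}{h+1}.$$

Each $g_i$ takes at most two consecutive values and has mean $a_i/\delta-\frac12$. If $|a(T)|\le\delta h/4$, the integer $g(T)$ thus has mean in $[-3h/4,-h/4]$ and variance at most $h/4$. By Chebyshev's inequality, it leaves $[-h,0]$ with probability at most $(h/4)/(h/4+1)^2\le1/4$. □

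We can now state the main result. It says that precision error $O(t)$ is achievable whenever the fidelity error is at most $t^2\,\mathsf V(t)$.

**Theorem 2.** Let $\mathcal D=\mathcal D_\sigma$, $t\in(0,1]$ and $0<\nu\le\mathsf V(t)$, and suppose that $pk\ge48\ln\frac{2}{t\nu}$. If $\boldsymbol w$ is a $k$-sparse explanation with $\mathsf F(\boldsymbol w)\le t^2\nu$, then there is a $k$-sparse explanation $\boldsymbol w'$ with

$$\mathsf R(\boldsymbol w')=O(t^2),\qquad \mathsf F(\boldsymbol w')=O(t^2),\qquad \mathsf C(\boldsymbol w')=\Omega\Big(\frac{\nu}{pk}\Big).$$

Given $\boldsymbol w$, $t$ and $\nu$, it can be found with probability at least $1-\beta$ in time polynomial in $d$, $1/t$, $1/\nu$ and $\ln(2/\beta)$.

*Proof.* Let $\lambda=pk$, and note that $\lambda\ge33$. Let $\boldsymbol W$ be the output of Algorithm 1 for an admissible $\delta\in[24t/\lambda,25t/\lambda]$ and $m=\lceil1/(2p)\rceil$. We have $m\le1/p\le k/33$. By Lemma 2,

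$$K(\boldsymbol z)=\mathbb P[T\cap J=\emptyset]\cdot\mathbb P[b(T)=0].$$

Call $\boldsymbol z$ *typical* if $\lambda/2\le h\le3\lambda/2$. We have $e^{-\lambda/24}\le t^2\nu/4$ and $\lambda e^{-\lambda/24}\le9$. By (A2), the probability $\zeta$ that $\boldsymbol z$ is not typical therefore satisfies

$$\zeta\le2e^{-\lambda/12}\le5t^2\nu/\lambda\le\nu/4.\tag{3}$$

*Coverage.* By Markov's inequality, $\mathbb P[|\eta|>2t]\le\nu/4$. Together with (2) and (3), this shows that with probability at least $\nu/2$, the input $\boldsymbol z$ is typical and $|a(T)|\le3t$. For such an input, $|a(T)|\le\delta h/4$, so Lemma 3 gives $\mathbb P[b(T)=0]\ge3/(8\lambda)$. Furthermore,

$$\mathbb P[T\cap J=\emptyset]=\prod_{i=0}^{m-1}\Big(1-\frac h{k-i}\Big)\ge\Big(1-\frac{5p}3\Big)^{1/p}\ge\frac1{36},$$

because $(1-5p/3)^{1/p}$ decreases on $(0,\frac12]$. It follows that $\mathbb E[K]\ge q$, where $q=\nu/(192\lambda)$.

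*Relevance.* Let $\boldsymbol z$ be typical. By Lemma 3, $K\le2/\lambda$, and $K>0$ implies $|a(T)|\le\frac32\delta h\le57t$. We bound $(f(\boldsymbol z)-f(\boldsymbol x))^2$ by $2a(T)^2+2\eta^2$ on typical inputs, and by $4$ on the others. This gives

$$\begin{aligned}\mathbb E\big[K\cdot(f(\boldsymbol z)-f(\boldsymbol x))^2\big]&\le2(57t)^2\,\mathbb E[K]+4\mathsf F(\boldsymbol w)/\lambda+4\zeta\\&\le2(57t)^2\,\mathbb E[K]+24t^2\nu/\lambda.\end{aligned}$$

Since $\nu/\lambda\le192\,\mathbb E[K]$, Lemma 1 applies with $B=O(t^2)$.

*Fidelity.* In the definition of Anchor, we have $|n+\phi|\le3k/2$ by Lemma 3. As $k/m\le2\lambda$, we get $|n_j+\phi/m|\le3\lambda+1$. Thus every outcome $\boldsymbol w'$ of $\boldsymbol W$ satisfies

$$|\boldsymbol w'\cdot\boldsymbol z-\boldsymbol w\cdot\boldsymbol z|=|a'(T)-a(T)|\le\tfrac32\delta h+(3\lambda+1)\,\delta\,|T\cap J|.$$

Over the choice of $\boldsymbol z$, we have $\mathbb E[h^2]\le2\lambda^2$, and $\mathbb E[|T\cap J|^2]\le2$ because $mp\le1$. The right-hand side therefore has second moment $O(t^2)$, and so $\mathsf F(\boldsymbol w')\le2\mathsf F(\boldsymbol w)+O(t^2)=O(t^2)$. □

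As a special case, suppose that $f$ takes the exact value $f(\boldsymbol x)$ with probability $\nu$, as happens for a classifier whose predicted class has mass $\nu$. Let $\mathsf F(\boldsymbol w)\le\gamma\le\nu$ and $pk\ge48\ln(2/\gamma)$. Taking $t=\sqrt{\gamma/\nu}$ gives $\mathsf R(\boldsymbol w')=O(\gamma/\nu)$. The factor $(1+e^{-\sigma})^k$ of Koriche et al. [2026] is then replaced by $O(1/\nu)$.

## 6 DEALING WITH ARBITRARY DISTRIBUTIONS

The proof of Theorem 2 relies on the concentration of the number $h$ of flips. For a general distribution, such as the empirical distribution of a dataset, $h$ may have any order of magnitude. Algorithm 2 guesses this order $\ell$ and chooses the lattice accordingly. The set $J$ now has a second role: it excludes the inputs with many more than $\ell$ flips, on which the rounding errors would accumulate.

> **Algorithm 2: Multiscale Rounding**
>
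> **Input:** explanation $\boldsymbol a\in\mathbb R^S$, tolerance $t$, flip bound $H$
>
> 1. Draw $\ell\in\{1,2,4,\dots\}\cap[1,H]$ with probability proportional to $\sqrt\ell$, and take an admissible $\delta\in[12t/\sqrt\ell,\,13t/\sqrt\ell]$.
> 2. Set $g_i=\lfloor a_i/\delta+U_i\rfloor$ and $b_i=g_i+\xi_i$, where the $U_i$ are uniform in $[0,1]$, the $\xi_i+1$ are $\mathrm{Binomial}(2,\frac12)$, and all are independent.
> 3. Put each $i\in S$ in $J$ independently with probability $1/(2\ell)$.
> 4. If $J\ne\emptyset$, **return** $\mathrm{Anchor}(\delta,\boldsymbol b,J)$.
> 5. If $b(S)\ne0$, **return** $(a(S)/b(S))\,\boldsymbol b$.
> 6. Otherwise, **return** $\mathrm{Anchor}(\delta,\boldsymbol b,S)$.

**Lemma 4.** Let $1\le H<k$, and let $K(\boldsymbol z)$ be the probability that the output of Algorithm 2 covers $\boldsymbol z$. Then, for every $\boldsymbol z$,

$$K(\boldsymbol z)\le e^{-|a(T)|/(12t)}.$$

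If $h\le H$ and $|a(T)|\le3t$, then $K(\boldsymbol z)=\Omega(1/\sqrt H)$.

*Proof.* If $T=\emptyset$, then $K=1$ and both claims hold. So let $h\ge1$. An output of Step 4 or 5 covers $\boldsymbol z$ exactly when $T\cap J=\emptyset$ and $b(T)=0$. An output of Step 6 does not cover $\boldsymbol z$.

Given $\ell$, the variable $b(T)$ has mean $a(T)/\delta$, and it is a sum of $3h$ independent variables, each confined to an interval of length $1$. By (A1), the conditional probability of covering $\boldsymbol z$ is at most

$$\exp\Big(-\frac h{2\ell}-\frac{2a(T)^2}{3h\delta^2}\Big)\le\exp\Big(-\frac h{2\ell}-\frac{2\ell\,a(T)^2}{507\,h\,t^2}\Big)\le\exp\Big(-\frac{2|a(T)|}{\sqrt{507}\,t}\Big),$$

where the last step is the AM–GM inequality. Since $\sqrt{507}\le24$, the first claim follows.

For the second claim, consider the scale $\ell$ such that $\ell\le h<2\ell$. It is drawn with probability at least $\sqrt\ell/(4\sqrt H)$. Given this scale, the following three events are independent, and together they imply that $\boldsymbol z$ is covered.

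- The event $T\cap J=\emptyset$ has probability at least $(1-\frac1{2\ell})^{2\ell}\ge1/4$.
- The event $b(S\setminus T)\ne0$ has probability at least $1/2$, because $T\ne S$ and no value of $\xi_i$ has probability above $1/2$.
- The event $b(T)=0$ has probability $\Omega(1/\sqrt h)$. Indeed, $g(T)$ has variance at most $h/4$ and mean at most $\sqrt h/4$ in absolute value. By Chebyshev's inequality, $|g(T)|\le\sqrt h$ with probability at least $5/9$. Since $2\xi(T)$ is distributed as a sum of $2h$ random signs, (A4) shows that $\xi(T)$ then equals $-g(T)$ with probability $\Omega(1/\sqrt h)$.

Multiplying these bounds gives $K(\boldsymbol z)=\Omega(1/\sqrt H)$. □

**Theorem 3.** Let $\mathcal D$ be any distribution, $\boldsymbol w$ a $k$-sparse explanation, $t\in(0,1]$ and $1\le H<k$. Suppose that

$$0<\nu\le\mathbb P\big[\,|f(\boldsymbol z)-f(\boldsymbol x)|\le t\text{ and }h\le H\,\big]\qquad\text{and}\qquad\mathsf F(\boldsymbol w)\le t^2\nu.$$

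Then there is a $k$-sparse explanation $\boldsymbol w'$ with

$$\mathsf R(\boldsymbol w')=O\Big(t^2\ln^2\frac{2H}\nu+\frac{\sqrt H}{\nu}\,\mathsf F(\boldsymbol w)\Big),\qquad\mathsf C(\boldsymbol w')=\Omega\Big(\frac\nu{\sqrt H}\Big).$$

With sample access to $\mathcal D$, it can be found in polynomial time, as in Theorem 2.

*Proof.* Let $\boldsymbol W$ be the output of Algorithm 2. As before, $\mathbb P[|\eta|>2t]\le\nu/4$. By (2), the conditions $h\le H$ and $|a(T)|\le3t$ thus hold together with probability at least $3\nu/4$. By Lemma 4, $\mathbb E[K]\ge q$, where $q=c\nu/\sqrt H$ for an absolute constant $c\in(0,1)$.

Let $\Lambda=24t\ln(1/q)$. If $|a(T)|>\Lambda$, then Lemma 4 gives

$$K\,a(T)^2\le q\,a(T)^2e^{-|a(T)|/(24t)}\le q\,(18t)^2.$$

Therefore $\mathbb E[K\,a(T)^2]\le(\Lambda^2+(18t)^2)\,\mathbb E[K]$. In addition, $\mathbb E[K\eta^2]\le\mathsf F(\boldsymbol w)\le(\mathsf F(\boldsymbol w)/q)\,\mathbb E[K]$. By (2), Lemma 1 applies with $B=2\Lambda^2+2(18t)^2+2\mathsf F(\boldsymbol w)/q$. □

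For $H=k-1$, the condition $h\le H$ discards only the inputs with $\boldsymbol z_S=-\boldsymbol x_S$, which no explanation supported in $S$ can cover. These inputs have probability zero when, for example, $S$ contains a constant feature serving as an intercept. Unlike Theorem 2, Theorem 3 makes no claim about the fidelity of $\boldsymbol w'$.

The rates announced in the introduction follow from the two theorems.

**Corollary 1.** Suppose that the prediction is $\kappa$-regular and has a $k$-sparse explanation $\boldsymbol w$ with $\mathsf F(\boldsymbol w)\le\gamma$, where $0<\gamma\le\kappa$. Let $r=(\gamma/\kappa)^{1/3}$ and $L=\ln(2/\gamma)$. Then some $k$-sparse explanation $\boldsymbol w'$ satisfies

$$\mathsf P(\boldsymbol w')\le\sqrt{\mathsf R(\boldsymbol w')}=\begin{cases}O(r)&\text{if }\mathcal D=\mathcal D_\sigma\text{ and }pk\ge48L,\\ O(rL)&\text{if }\mathcal D=\mathcal D_\sigma\text{ and }pk<48L,\\ O\big(k^{1/6}\,r\ln(2k/\gamma)\big)&\text{for any }\mathcal D\text{ with }\mathbb P[\boldsymbol z_S=-\boldsymbol x_S]=0.\end{cases}$$

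*Proof.* In the first case, apply Theorem 2 with $t=r$ and $\nu=\kappa r$, so that $t^2\nu=\gamma\le t\nu$.

In the second case, we may assume that $r\le1/3$, since $\mathsf R\le4$. If $(1-p)^k\ge\kappa r$, then $\mathsf R(\boldsymbol w)\le\gamma/(\kappa r)=r^2$ and we keep $\boldsymbol w$. Otherwise, $k\ge2$ and $\mathbb P[h=k]=p^k\le\kappa r$. By (A2), we also have $\mathbb P[h\ge288L]\le2^{-288L}\le\kappa r$. Since $\mathsf V(3r)\ge3\kappa r$, Theorem 3 applies with $t=3r$, $\nu=\kappa r$ and $H=\min\{k-1,\lceil288L\rceil\}$. It gives $\mathsf R(\boldsymbol w')=O(r^2L^2)$.

In the third case, if $k=1$, then $\mathsf C(\boldsymbol w)=1$ and $\mathsf R(\boldsymbol w)\le\gamma\le r^2$. Otherwise, let $t=k^{1/6}r$, which we may assume to be at most $1$. Apply Theorem 3 with $\nu=\kappa t$ and $H=k-1$, noting that $\sqrt k\,\gamma/\nu=t^2$. □

## 7 LOWER BOUNDS

We now show that no other method can improve the exponents of Corollary 1, even with a much larger sparsity budget. Throughout this section, $0<\kappa\le1/4$ and $r=(\gamma/\kappa)^{1/3}$.

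**Theorem 4.** Fix $\sigma\ge0$ and $\kappa$. For every sufficiently small $\gamma$, every $k\ge1$ and every sufficiently large $d$, there is a $\kappa$-regular prediction under $\mathcal D_\sigma$ that has a $k$-sparse explanation of fidelity error at most $\gamma$, while every $\boldsymbol v$ with $\|\boldsymbol v\|_0\le d/3$ satisfies

$$\mathsf P(\boldsymbol v)\ge\tfrac19\min\big\{(1+e^{-\sigma})^{k/2}\sqrt\gamma,\ r\big\}.$$

*Proof.* Let $s\le k$ be the largest integer such that $\pi=(1-p)^s$ is at least $\kappa r$, and let $\tau=\frac12\sqrt{\gamma/\pi}$. Then $\tau\le r/2$ and $s\le p^{-1}\ln\frac1{\kappa r}$. For small $\gamma$, we thus have $s\ge1$ and $\tau s\le2$. If $s=k$, then $\tau=\frac12(1+e^{-\sigma})^{k/2}\sqrt\gamma$. Otherwise, $\pi<2\kappa r$ and $\tau\ge r/3$. It therefore suffices to obtain $\mathsf P(\boldsymbol v)\ge\tau/3$.

Let $\boldsymbol x$ be the all-ones vector and $\boldsymbol w\cdot\boldsymbol z=\frac\tau2\sum_{i\le s}z_i$. Let $h$ count the flips in $[s]$, and let $\chi\in\{0,1\}$ be the parity of the number of flips outside $[s]$. Define

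$$f(\boldsymbol z)=\boldsymbol w\cdot\boldsymbol z-\tau\chi\,\mathbb 1[h=0].$$

Then $|f|\le\tau s/2\le1$ and $\mathsf F(\boldsymbol w)\le\tau^2\pi\le\gamma$.

The event $\chi=0$ has probability at least $1/2$ and is independent of $h$. On this event, $|f(\boldsymbol z)-f(\boldsymbol x)|=\tau h$. By (A5), $\mathbb P[h\le j]\ge\min\{\frac12,(j+1)\pi\}$ for every integer $j\ge0$. Since $\pi/\tau=2\pi^{3/2}/\sqrt\gamma\ge2\kappa$, we get $\mathsf V(t)\ge\frac12\min\{\frac12,\pi t/\tau\}\ge\kappa t$ for all $t\le1$.

Finally, $|f(\boldsymbol z)-f(\boldsymbol x)|\ge\tau\chi$ everywhere. Given any values of the features in the support of $\boldsymbol v$, the event $\chi=1$ has probability at least $\frac12(1-(1-2p)^{2d/3-k})$, which exceeds $1/3$ for large $d$. □

By (1), Corollary 1 and Theorem 4, the best precision error that fidelity can guarantee under $\mathcal D_\sigma$ grows exponentially with $k$ until it reaches the order of $r$, and then stops growing. The upper and lower bounds agree up to a constant, except in a range where $pk$ is of order $\ln(1/\gamma)$. There they differ by a factor $O(\ln(1/\gamma))$.

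For dependent features, the growth does not stop.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $k\ge17$, $d\ge3k$ and $k^{1/6}r\le c$. Then there are a distribution $\mathcal D$ and a $\kappa$-regular prediction that has an explanation of fidelity error at most $\gamma$ supported in $S=[k]$, such that $\mathbb P[\boldsymbol z_S=-\boldsymbol x_S]=0$ and every $\boldsymbol v$ with $\|\boldsymbol v\|_0\le d/3$ satisfies

$$\mathsf P(\boldsymbol v)\ge c\,k^{1/6}r.$$

*Proof.* Let $n\ge16$ be the largest even integer below $k$, and let $Y=\sum_{i\le n}z_i$. Choose $\boldsymbol x$ with $Y=0$ and $x_{n+1}=1$. With the constant $c_1$ of (A4), set

$$\tau=(c_1\sqrt n/2)^{1/3}\,r,\qquad\alpha=2\kappa\tau/c_1,\qquad\boldsymbol w\cdot\boldsymbol z=\tau Y/\sqrt n+\tau z_{n+1}/2.$$

For small $c$, both $\tau$ and $\alpha$ are at most $1/4$. The distribution $\mathcal D$ modifies $\boldsymbol x$ in one of three ways:

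1. With probability $\alpha$, it redraws the first $n$ features uniformly, conditioned on $|Y|\le2\sqrt n$.
2. With probability $\alpha/\sqrt n$, it flips one uniformly chosen feature among the last $d-n-1$.
3. With the remaining probability, which is at least $1/2$, it flips feature $n+1$.

Let $f(\boldsymbol z)=\boldsymbol w\cdot\boldsymbol z$ on the inputs of the first component, and $f(\boldsymbol z)=-\tau/2$ elsewhere. Then $f(\boldsymbol x)=\tau/2$, and $|f(\boldsymbol z)-f(\boldsymbol x)|=\tau$ on the last two components. The explanation $\boldsymbol w$ errs only on the second component, so $\mathsf F(\boldsymbol w)=\alpha\tau^2/\sqrt n=\gamma$. For $t\le\tau$, (A4) gives $\mathsf V(t)\ge\alpha c_1t/(2\tau)=\kappa t$. For $t\ge\tau$, we have $\mathsf V(t)\ge1/2$. So the prediction is $\kappa$-regular.

Since $d-n-1\ge2d/3$, the vector $\boldsymbol v$ covers at least half of the second component. Suppose first that $\boldsymbol v$ has at least $n/2$ nonzero coefficients in $[n]$. The event $|Y|\le2\sqrt n$ has uniform probability at least $3/4$. By (A3), $\boldsymbol v$ therefore covers at most a fraction $\frac43\sqrt{2/n}\le2/\sqrt n$ of the first component. It follows that $\mathsf P(\boldsymbol v)\ge\tau/5$.

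Suppose now that $\boldsymbol v$ has $n'>n/2$ zero coefficients in $[n]$. Within the first component, condition on any values of the features in the support of $\boldsymbol v$. Then $Y$ has the law $\rho$ of a constant $y_0$ plus $n'$ random signs, conditioned on $|Y|\le2\sqrt n$. By symmetry, assume that $y_0\ge0$. Pick an even integer $u\in(\sqrt n,\frac32\sqrt n]$. For every even $y$ with $|y|\le\sqrt n/2$, we have $y+u\in(\sqrt n/2,2\sqrt n]$ and

$$\rho(y+u)\ge c_1\rho(y).$$

This inequality follows from unimodality if $y+u\le y_0$. Otherwise, $0<y+u-y_0\le2\sqrt n\le\min\{n',3\sqrt{n'}\}$, and it follows from (A3) and (A4).

Hence $|Y|>\sqrt n/2$ with conditional probability at least $c_1/2$, and the conditional mean of $|f(\boldsymbol z)-f(\boldsymbol x)|$ is at least $c_1\tau/4$. The same lower bound holds on the other two components, so $\mathsf P(\boldsymbol v)\ge c_1\tau/4$. As $\tau=\Omega(k^{1/6}r)$, the result follows. □

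## 8 CONCLUSIONS

We have shown that a faithful linear explanation of a regular prediction can be rounded into a precise one. The attainable precision error scales as the cube root of the fidelity error, and dependencies between features cost a further factor $k^{1/6}$, up to logarithms. Fidelity is thus a sound surrogate for precision even at sparsity levels where (1) is vacuous, provided that fitting is followed by rounding. The rounding step applies to any $k$-sparse explanation, including those computed by the algorithms of Koriche et al. [2025].

Our constants are not optimized, and we have not evaluated the benefit of rounding for very small $k$. Two theoretical questions also remain open. The first is whether the logarithmic factors in Corollary 1 are necessary. The second is how much precision can be guaranteed under arbitrary distributions when the rounded explanation must also remain faithful.

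## References

James Aaronson, Carla Groenland, Andrzej Grzesik, Tom Johnston, and Bartłomiej Kielak. Exact hyperplane covers for subsets of the hypercube. arXiv:2010.00315, 2020.

Thomas Bayes. An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society*, 53:370–418, 1763.

Guy Blanc, Jane Lange, and Li-Yang Tan. Provably efficient, succinct, and precise explanations. In *NeurIPS*, pages 6129–6141, 2021.

Yann Chevaleyre, Frédéric Koriche, and Jean-Daniel Zucker. Rounding methods for discrete linear classification. In *ICML*, 2013.

Paul Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

Kristoffer Arnsfelt Hansen and Vladimir V. Podolskii. Exact threshold circuits. In *IEEE Conference on Computational Complexity*, 2010.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

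Yacine Izza, Xuanxiang Huang, Alexey Ignatiev, Nina Narodytska, Martin Cooper, and Joao Marques-Silva. On computing probabilistic abductive explanations. *International Journal of Approximate Reasoning*, 159:108939, 2023.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

Frédéric Koriche, Jean-Marie Lagniez, and Chi Tran. Probabilistic explanations for regression models. In *UAI*, PMLR 286:2345–2362, 2025.

Frédéric Koriche, Jean-Marie Lagniez, and Chi Tran. Probabilistic linear explanations. arXiv:2609.19077, 2026.

Joao Marques-Silva and Alexey Ignatiev. Delivering trustworthy AI through formal XAI. In *AAAI*, pages 12342–12350, 2022.

Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, 2005.

Prabhakar Raghavan and Clark D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

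Marco Túlio Ribeiro, Sameer Singh, and Carlos Guestrin. Anchors: High-precision model-agnostic explanations. In *AAAI*, 2018.

Berk Ustun and Cynthia Rudin. Supersparse linear integer models for optimized medical scoring systems. *Machine Learning*, 102:349–391, 2016.

Stephan Wäldchen, Jan MacDonald, Sascha Hauch, and Gitta Kutyniok. The computational complexity of understanding binary classifier decisions. *Journal of Artificial Intelligence Research*, 70:351–387, 2021.

## A ADDITIONAL THEORETICAL BACKGROUND

The proofs use the following standard facts. Random signs are independent and uniform on $\{\pm1\}$.

**(A1)** [Hoeffding, 1963]. If $X$ is a sum of $n$ independent variables, each confined to an interval of length $1$, then $\mathbb P[X-\mathbb EX\ge u]\le e^{-2u^2/n}$ for all $u\ge0$. The same bound holds for the lower tail.

**(A2)** [Mitzenmacher and Upfal, 2005, Chapter 4]. If $X$ is binomial with mean $\lambda$, then $\mathbb P[|X-\lambda|\ge\lambda/2]\le2e^{-\lambda/12}$, and $\mathbb P[X\ge u]\le2^{-u}$ for all $u\ge6\lambda$.

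**(A3)** [Erdős, 1945]. A linear combination of random signs with $n$ nonzero coefficients takes any given value with probability at most $\binom n{\lfloor n/2\rfloor}2^{-n}\le1/\sqrt n$.

**(A4)** By Stirling's formula, there is an absolute constant $c_1\in(0,1]$ such that a sum of $n$ random signs takes each attainable value $y$ with $|y|\le3\sqrt n$ with probability at least $c_1/\sqrt n$. We combine this with the fact that an interval $[-u,u]$ contains at least $u/2$ even integers.

**(A5)** [Kaas and Buhrman, 1980]. If $X$ is binomial with mean $\lambda$, then $\mathbb P[X=j]$ is nondecreasing for $0\le j\le\lfloor\lambda\rfloor$, and $\mathbb P[X\le\lceil\lambda\rceil]\ge1/2$.
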